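# Adaptive Incentive Design without Exploration: Logarithmic Regret from Dithered Incentive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who steers strategic agents through payments must learn how they react to prices, and adaptive schemes learn this by posting suboptimal prices on purpose. For nonlinear games with endogenous shocks, the best available regret bound is $O(\sqrt t\log t)$. This paper shows that the cost of exploration is avoidable, because the planner announces a law and not merely a price. We add to an affine incentive a triangular wave in the agents' actions, with a random phase and an arbitrarily small amplitude. In every strongly monotone game, the slopes of this wave at the equilibrium are random signs whose moments are scaled minors of the equilibrium's sensitivity to prices. One observed equilibrium therefore gives a bounded, unbiased estimate of that sensitivity at vanishing cost. We then determine which monitoring graphs, recording whose actions may enter whose payment, permit logarithmic regret with nearly affine laws. For nonlinear polynomial games with nondegenerate additive shocks, the minimax regret is $\Theta(\log t)$ if the graph is strongly connected and $\Omega(\sqrt t)$ otherwise. For arbitrary random strongly monotone games with a strongly convex expected social cost, it is $\Theta(\log t)$ if the graph is complete and $\Omega(\sqrt t)$ otherwise. In the latter setting, deviations of size $\eta$ from equilibrium play add only $O(\eta t)$.

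## 1 Introduction

Grid operators, road authorities and online platforms run systems whose users decide for themselves. The operator sets tariffs, tolls or subsidies, and the outcome is an equilibrium of the game that these payments create. *Incentive design* asks which payments make that equilibrium good for the system.

The problem is a reverse Stackelberg game: the planner announces a *law* that converts actions into payments, and the agents respond to the whole law [2, 3]. When costs are known, this freedom adds little. An affine law implements any interior target, and it is optimal among separable convex laws [1, Lemma 1].

When costs are private and subject to unobserved shocks, the planner must also learn. A constant price confounds the shape of the costs with the distribution of the shocks, so the usual remedy is to vary the price. Vasileiou, Zhang and Zhang [1] alternate between random and certainty-equivalent affine laws. They obtain regret $O(\sqrt t\log t)$ and squared estimation error $O(t^{-1/2})$, and describe the trade-off between exploration and exploitation as inherent in the problem.

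This work shows that the trade-off comes from the restriction to affine laws. A ripple in the marginal price can have negligible height while its slope stays of order one. Its cost depends on the height, whereas the information it produces depends on the slope. Whether the information suffices is decided by the *monitoring graph*, which specifies the actions on which each payment may depend. The minimax regrets over nearly affine policies are as follows.

| Monitoring graph | Polynomial game of degree $d\ge2$, additive shocks | Arbitrary random games |
|---|---|---|
| Not strongly connected | $\Omega(\sqrt t)$ | $\Omega(\sqrt t)$ |
| Strongly connected, not complete | $\Theta(\log t)$ | $\Omega(\sqrt t)$ |
| Complete | $\Theta(\log t)$ | $\Theta(\log t)$ |

The first case uses the regret of [1], and the second uses the excess social cost itself. Section 3 states the assumptions.

### 1.1 Related Works

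#### 1.1.1 Adaptive Incentives and Stackelberg Learning

Ratliff and Fiez [4] combined utility estimation with incentive updates. Probing-based regret bounds were obtained for uncoupled agents in [5], for nonlinear games with endogenous noise in [1], and for linear-quadratic dynamic games in [6]. Other methods avoid estimation by using observed externalities [7] or the gradient of the social cost [8]. Güçlü, Bose and Başar [9] obtain logarithmic regret against a myopic follower in a scalar quadratic game, where the follower's sensitivity to the incentive is known. Here that sensitivity is the main unknown.

#### 1.1.2 Bandit Feedback and the Cost of Exploration

Gradient estimates from one function value [10] have a variance that diverges as the perturbation shrinks. With such feedback, regret of order $\sqrt t$ is unavoidable even for smooth, strongly convex losses [11]. Two evaluations of the same loss remove this difficulty [12], and have been used in Stackelberg problems [13]. They require the same game to be played twice, which changing shocks rule out.

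Once a gradient estimate is available, we use the standard analysis of online gradient descent [14]. Our lower bounds follow the uninformative-price argument from dynamic pricing [15, 16] and use the van Trees inequality [17]. One of the hard instances is a version of Manski's reflection problem [18].

#### 1.1.3 Bunching and Dither

The closest idea is Saez's observation that the mass of taxpayers at a kink reflects their elasticity [19]. A fixed kink does not identify the elasticity when heterogeneity is unrestricted [20, 21]. For one agent, our Theorem 1 is a bunching identity for a periodic schedule whose position is randomized.

Using a uniform phase to make an error independent of the signal is classical in quantization [22]. It is also known that nonlinear feedback can restore closed-loop identifiability [23]. Wager and Xu [24] obtain gradients from vanishing perturbations by randomizing across a large population, whereas our population is fixed. We know of no earlier exact identity for a single equilibrium of a game, or of the resulting regret characterizations.

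### 1.2 Contributions

First, we compute the exact joint law of the realized prices and the wave's slopes under a dithered incentive (Theorem 1). The formula needs no parametric model, no differentiability of marginal costs, and no interiority of the equilibrium.

Second, in the endogenous-noise model of [1] with nondegenerate shocks, we give a policy with no exploration phase that attains regret $O(\log t)$ and squared estimation error $O(t^{-1}\log\log t)$ almost surely (Theorems 2 and 3). It suffices that each payment depend on the agent's own action and on that of its successor in a ring.

Third, under complete monitoring we obtain logarithmic regret in the actual social cost without a model of the agents (Theorem 4). The result extends to inexact play and to nonconvex costs with a nondegenerate global minimum.

Fourth, we prove that both logarithmic rates are optimal and that both conditions on the graph are necessary (Theorem 5).

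### 1.3 Paper Organization and Notations

Sections 2 and 3 set up the problem, and Section 4 introduces dithered laws. Sections 5 and 6 treat the two cases. Section 7 gives the lower bounds, Section 8 an example, and Section 9 concludes. Theorems are proved in Appendix A and lemmas in Appendix B.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, and $\mathbb I$ for the identity matrix. The norm $\|\cdot\|$ is Euclidean or spectral. For a vector-valued map, $\nabla$ is the Jacobian. The submatrix of $A$ with rows $S$ and columns $T$ is $A_{S,T}$, and an empty determinant equals one. The matrix $P$ of a permutation $\omega$ satisfies $(Px)_i=x_{\omega(i)}$. Euclidean projection onto $\mathcal K$ is $\Pi_{\mathcal K}$. Positive constants $c,C$ may change between occurrences. They depend only on the data in the assumptions, and never on time or on the dither amplitudes.

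## 2 Preliminaries

### 2.1 Games and Incentive Laws

Agent $i\in[n]$ chooses $x_i$ in a compact interval $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. Its nominal cost $\ell_i(x)$ is differentiable in $x_i$. We identify a game with its pseudo-gradient $G=(\partial\ell_i/\partial x_i)_{i\in[n]}$. The game is *$m$-monotone* if $G$ is continuous and

$$(G(x)-G(y))^\top(x-y)\ge m\|x-y\|^2\qquad\text{for all }x,y\in\mathcal X .$$

The diagonally weighted condition in [1] reduces to this one, for known weights, by rescaling actions and costs.

**Assumption 1.** Every game considered is $m$-monotone for a known $m>0$. The social cost $\Psi(x,u)$ of actions $x$ and payments $u$ is known and locally Lipschitz. The planner's target $(x^\dagger,u^\dagger)$ has $x^\dagger\in\operatorname{int}\mathcal X$.

A marginal price map $\pi:\mathcal X\to\mathbb R^n$ defines the incentive law

$$\gamma_i(x)=u_i^\dagger+\int_{x_i^\dagger}^{x_i}\pi_i(z,x_{-i})\,dz, \tag{1}$$

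under which agent $i$ minimizes $\ell_i+\gamma_i$. A constant map $\pi\equiv p$ gives the affine law of [1]. Throughout, $\kappa=m/2$.

**Definition 1.** The law (1) is *admissible* with centre $p$ and amplitude $\delta$ if $\pi$ is $\kappa$-Lipschitz and $\sup_x\|\pi(x)-p\|_\infty\le\delta$.

**Definition 2.** A *monitoring graph* is a set $\mathcal E\subseteq[n]^2$ of directed arcs that contains every loop $(i,i)$. A law *respects* $\mathcal E$ if $\pi_i$ depends on $x_j$ only when $(i,j)\in\mathcal E$.

Separable laws correspond to the graph that has only loops.

### 2.2 Response Maps

**Lemma 1.** *Let $G$ be $m$-monotone. The affine law with price $q$ induces a unique Nash equilibrium $x^*(q)$, characterized by*

$$(G(x^*(q))+q)^\top(y-x^*(q))\ge0\qquad\text{for all }y\in\mathcal X. \tag{2}$$

*The map $x^*$ is $1/m$-Lipschitz. Every admissible law induces a unique Nash equilibrium $\hat x$, and $\hat x=x^*(\pi(\hat x))$.*

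By Rademacher's theorem, the *sensitivity matrix* $M(q)=-\nabla x^*(q)$ exists for almost every $q$. If $G$ is $C^1$ and $x^*(q)$ is interior, differentiating $G(x^*(q))=-q$ gives $M(q)=\nabla G(x^*(q))^{-1}$.

## 3 Problem Formulation

In round $t$ the agents face a game $G_t$ that the planner does not see. The planner issues a law $\gamma_t$, observes its equilibrium $\hat x_t$, and implements $\hat u_t=\gamma_t(\hat x_t)$. Let $\mathcal F_t$ be generated by the games and the planner's random draws up to round $t$. The game $G_t$ may depend on the past, but the planner's fresh draws in round $t$ are independent of $(\mathcal F_{t-1},G_t)$.

A policy is *near-affine* if its laws are admissible with deterministic amplitudes satisfying $\sum_t\delta_t\le1$. This excludes forcing the target through steep penalties. If the games were known, a near-affine policy with bounded centres could improve on affine laws only by a constant in total. Any larger gain is therefore a gain in information.

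Let $x_t^*$ be the response map of $G_t$. The social cost of the affine law with price $p$ in round $t$ is

$$f_t(p)=\psi(x_t^*(p),p),\qquad \psi(x,p)=\Psi\big(x,\;u^\dagger+\operatorname{diag}(p)(x-x^\dagger)\big).$$

### 3.1 The Endogenous-Noise Case

Let $\Phi(x)\in\mathbb R^D$ list the monomials in $x-x^\dagger$ of degrees $1,\dots,d$. Let $d_0$ be the distance from $x^\dagger$ to $\partial\mathcal X$.

**Assumption 2.** The games are $G_t=G+v_t$, where $G(x)=-p^*+\Theta^*\Phi(x)$, $\|p^*\|\le B$, and $\|\nabla G\|\le L$ on $\mathcal X$. The shocks satisfy:

1. $\mathbb E[v_t\mid\mathcal F_{t-1}]=0$ and $\|v_t\|\le\bar v<md_0$.
2. For some $\nu>0$, the conditional law of $v_t$ given $\mathcal F_{t-1}$ assigns mass at most $1/2$ to every Borel set of volume at most $\nu$.

The planner knows $d$, $B$ and $\bar v$.

The bound on $\bar v$ keeps the response to $p^*$ interior. Condition 2 holds for i.i.d. shocks with any density. That condition and the known bound $B$ are not among the stated assumptions of [1]. On the other hand, our shocks need not be i.i.d.

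The regret of [1] compares the planner with an oracle that issues $p^*=-G(x^\dagger)$ under the same shocks:

$$\mathcal J_t=\sum_{\tau=1}^t\big(\Psi(\hat x_\tau,\hat u_\tau)-f_\tau(p^*)\big)^2 .$$

### 3.2 The Model-Free Case

Under shocks, $p^*$ need not minimize the expected social cost, and a polynomial model may be wrong. The second case drops the model and competes with the best price in a known compact convex set $\mathcal K$:

$$\mathcal W_t=\sup_{p\in\mathcal K}\ \mathbb E\sum_{\tau=1}^t\big(\Psi(\hat x_\tau,\hat u_\tau)-f_\tau(p)\big).$$

**Assumption 3.** The social cost $\Psi$ is $C^1$. For known $\mu>0$ and $\bar\delta\in(0,1]$, each function $F_t(p)=\mathbb E[f_t(p)\mid\mathcal F_{t-1}]$ is $\mu$-strongly convex on $\mathcal K^+=\mathcal K+[-\bar\delta,\bar\delta]^n$.

**Remark 1.** Suppose $G_t=G+v_t$ with $G\in C^2$, and $\Psi\in C^2$ has a nondegenerate minimum at the target. At $v_t=0$ and $p=-G(x^\dagger)$, the chain rule shows that $\nabla^2 f_t$ is positive definite. By continuity, Assumption 3 then holds on a ball about that price for *every* sequence of sufficiently small shocks. Corollary 1 treats large i.i.d. shocks.

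**Problem 1.** In each case, determine the monitoring graphs for which some near-affine policy has logarithmic regret, uniformly over the instances that satisfy the assumptions with given constants.

## 4 Dithered Incentive Laws

Let $s$ be the triangular wave of period $4$ with $s(z)=z$ on $[-1,1]$ and $s(z)=2-z$ on $[1,3]$. Let $s'\in\{\pm1\}$ be its right derivative. Both act on vectors coordinatewise.

Given a centre $p$, an amplitude $\delta>0$ and a matrix $K$ with $\|K\|\le\kappa$, draw a phase $\phi$ uniformly from $[0,4)^n$ and announce

$$\pi(x)=p+\delta\,s(Kx/\delta+\phi). \tag{3}$$

This law is admissible. It respects $\mathcal E$ whenever the nonzero entries of $K$ lie on arcs of $\mathcal E$. From the equilibrium $\hat x$, the planner computes the realized prices and the slope signs

$$q=\pi(\hat x),\qquad \sigma=s'(K\hat x/\delta+\phi)\in\{\pm1\}^n .$$

**Theorem 1.** *Fix an $m$-monotone game and any $\delta>0$. Under (3), the price $q$ is uniformly distributed on $p+[-\delta,\delta]^n$, the response is $\hat x=x^*(q)$, and*

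$$\mathbb P(\sigma=\varepsilon\mid q)=2^{-n}\det\big(\mathbb I+KM(q)\operatorname{diag}(\varepsilon)\big),\qquad\varepsilon\in\{\pm1\}^n .$$

*Equivalently, for every $S\subseteq[n]$,*

$$\mathbb E\Big[\prod_{i\in S}\sigma_i\;\Big|\;q\Big]=\det\,[KM(q)]_{S,S}. \tag{4}$$

The agents thus act exactly as they would under an affine law with a tiny uniform perturbation of the price. In addition, the planner receives $n$ signs whose moments do not shrink with $\delta$.

For one agent with an interior response and $K=\kappa$, formula (4) reads $\mathbb E[\sigma\mid q]=\kappa/\ell''(\hat x)$. The agent stops more often where its marginal price is rising, and the excess frequency measures its responsiveness.

The theorem holds for each fixed game, so it can be applied conditionally on $(\mathcal F_{t-1},G_t)$. The law of $q_t$ depends neither on the game nor on $K$. Hence, if the centre is $\mathcal F_{t-1}$-measurable and $K_t$ is a fresh random draw,

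$$G_t,\ K_t\ \text{and}\ q_t\ \text{are conditionally independent given }\mathcal F_{t-1}. \tag{5}$$

We write $\mathcal G_t$ for the $\sigma$-field generated by $\mathcal F_{t-1}$, $G_t$ and $q_t$. The response $\hat x_t$ is $\mathcal G_t$-measurable.

## 5 Logarithmic Regret: The Endogenous-Noise Case

### 5.1 Type Estimation and Strong Consistency

Let $\mathcal E$ be strongly connected. A single sign reveals an entry of $M$ only along an arc of $\mathcal E$. Products of $n-1$ signs reveal cofactors of $M$, and these determine all of $\nabla G$.

For each pair $(i,j)$, choose a simple directed path $j=l_0,l_1,\dots,l_r=i$ in $\mathcal E$. Let $\omega_{ij}$ send $l_a$ to $l_{a+1}$ for $a<r$, send $i$ to $j$, and fix all other agents. Denote its matrix by $P^{ij}$.

In round $t$, draw a label $\lambda_t$ uniformly from $\{0\}\cup[n]^2$ and issue (3) with

$$K_t=\begin{cases}\kappa\,\mathbb I,&\lambda_t=0,\\ \kappa\,(\mathbb I-e_ie_i^\top)P^{ij},&\lambda_t=(i,j).\end{cases} \tag{6}$$

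In the second case row $i$ is zero, so the law respects $\mathcal E$ even if $(i,j)\notin\mathcal E$. With $\chi_t=\mathbf 1\{\hat x_t\in\operatorname{int}\mathcal X\}$, define a scalar $w_t$ and a matrix $Y_t$ by

$$w_t=\frac{n^2+1}{\kappa^{n}}\,\chi_t\,\mathbf 1\{\lambda_t=0\}\prod_{l}\sigma_{t,l},\qquad [Y_t]_{ij}=\frac{n^2+1}{\kappa^{n-1}}\,\chi_t\,\mathbf 1\{\lambda_t=(i,j)\}\det(P^{ij})\prod_{l\ne i}\sigma_{t,l}.$$

**Lemma 2.** *Under Assumptions 1 and 2, with $J_t=\nabla G(\hat x_t)$,*

$$\mathbb E[w_t\mid\mathcal G_t]=\frac{\chi_t}{\det J_t},\qquad \mathbb E[Y_t\mid\mathcal G_t]=\frac{\chi_t\,J_t}{\det J_t}.$$

Put $A_t=\nabla\Phi(\hat x_t)$, so that $J_t=\Theta^*A_t$. By Lemma 2, the residual $Y_t-w_t\Theta^*A_t$ has mean zero *given the shock*. The error-in-variables bias therefore disappears, and no repeated sampling is needed. We use the estimators

$$U_t=\sum_{\tau\le t}w_\tau A_\tau A_\tau^\top,\qquad \hat\Theta_t=\Big(\sum_{\tau\le t}Y_\tau A_\tau^\top\Big)U_t^{+},\qquad \hat p_t=\frac1t\sum_{\tau\le t}\big(q_\tau+\hat\Theta_t\Phi(\hat x_\tau)\big), \tag{7}$$

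where $U_t^+$ is the pseudoinverse.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal E$ be strongly connected. Use (3) and (6) with amplitudes $\delta_t\in(0,1]$ and any $\mathcal F_{t-1}$-measurable centres with $\|p_t\|\le B$. Suppose that at most $N_0$ responses lie on $\partial\mathcal X$, for a constant $N_0$. Then*

$$\|\hat\Theta_t-\Theta^*\|^2+\|\hat p_t-p^*\|^2=O(t^{-1}\log\log t)\quad\text{a.s.}$$

*Moreover, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\sum_{\tau\le t}\min\{1,\|\hat p_\tau-p^*\|^2\}\le C\log(2t/\alpha)\qquad\text{for all }t\ge1,$$

*where $C$ may depend on $N_0$.*

No excitation condition is placed on the centres. They may even be constant.

### 5.2 Algorithm and Regret Guarantees

It remains to keep the responses interior. Put $h=md_0-\bar v>0$. A boundary response shows that $p^*$ lies in a half-space at distance $h$ from the realized price, and the algorithm records this constraint.

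**Algorithm 1 (Dithered certainty equivalence).** Fix any $\delta_t>0$ with $\sum_t\delta_t\le1$. Set $p_1=0$ and $\mathcal K_0=\{p:\|p\|\le B\}$. For $t=1,2,\dots$:

1. Issue (3) with centre $p_t$, amplitude $\delta_t$ and matrix (6).
2. Observe $\hat x_t$ and update (7).
3. If $\hat x_t$ is interior, set $\mathcal K_t=\mathcal K_{t-1}$. Otherwise, with $y_t=\hat x_t-x^\dagger$, set $\mathcal K_t=\{p\in\mathcal K_{t-1}:(p-q_t)^\top y_t\ge h\|y_t\|\}$.
4. Set $p_{t+1}=\Pi_{\mathcal K_t}(\hat p_t)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal E$ be strongly connected. Under Algorithm 1, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\mathcal J_t\le C\log(2t/\alpha)\qquad\text{for all }t\ge1 .$$

*In particular, $\mathcal J_t=O(\log t)$ almost surely and in expectation. The estimates converge at the rate stated in Theorem 2.*

The constant does not depend on the amplitudes, so the total departure from affine laws can be made as small as desired. It can be exponential in $n$, and we have not tried to optimize it.

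## 6 Logarithmic Regret: The Model-Free Case

### 6.1 A Gradient from One Equilibrium

Let $\mathcal E=[n]^2$. Draw $P_t$ uniformly from the matrices of the $n$ cyclic shifts of $[n]$, and use (3) with $K_t=\kappa P_t$. Define

$$Z_t=\frac n\kappa P_t^\top\operatorname{diag}(\sigma_t),\qquad g_t=\nabla_p\psi(\hat x_t,q_t)-Z_t^\top\nabla_x\psi(\hat x_t,q_t). \tag{8}$$

Let $L_\psi$ bound $\|\nabla\psi\|$ on $\mathcal X\times\mathcal K^+$, and put $b=L_\psi(1+2n/m)$.

**Lemma 3.** *Let Assumption 1 hold with $\Psi\in C^1$. If $p_t\in\mathcal K$ is $\mathcal F_{t-1}$-measurable and $0<\delta_t\le\bar\delta$, then*

$$\mathbb E[Z_t\mid\mathcal G_t]=-\nabla x_t^*(q_t),\qquad \mathbb E[g_t\mid\mathcal G_t]=\nabla f_t(q_t),\qquad\|g_t\|\le b .$$

The planner thus has a bounded, unbiased gradient of the social cost in a game that it never sees and that is played only once.

### 6.2 Algorithm and Regret Guarantees

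**Algorithm 2 (Dithered gradient descent).** Fix $p_1\in\mathcal K$ and amplitudes $\delta_t\in(0,\bar\delta]$. For $t=1,2,\dots$:

1. Issue (3) with centre $p_t$, amplitude $\delta_t$ and $K_t=\kappa P_t$.
2. Observe the response and compute $g_t$ from (8).
3. Set $p_{t+1}=\Pi_{\mathcal K}\big(p_t-2g_t/(\mu t)\big)$.

Since a fine ripple might seem to require perfectly accurate agents, we also allow *$\eta$-inexact play*. In that case the agents play an arbitrary $\tilde x_t\in\mathcal X$ with $\|\tilde x_t-\hat x_t\|\le\eta$, where the error may depend on the phase. The payments, the social cost and the algorithm all use $\tilde x_t$ in place of $\hat x_t$, and $\mathcal F_t$ includes the profiles played.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $\mathcal E=[n]^2$.*

*(a) Under exact play, Algorithm 2 satisfies*

$$\mathcal W_t\le\frac{b^2}{\mu}(1+\log t)+C\sum_{\tau\le t}\delta_\tau .$$

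*(b) Suppose also that $\nabla\Psi$ is locally Lipschitz and that the gradients $\nabla F_t$ are uniformly Lipschitz on $\mathcal K^+$. Under $\eta$-inexact play with $0<\eta\le\bar\delta^2$, Algorithm 2 with the constant amplitude $\sqrt\eta$ satisfies*

$$\mathcal W_t\le\frac{b^2}{\mu}(1+\log t)+C\eta t .$$

An error of size $\eta$ in the actions can itself change the social cost by order $\eta$ per round. The last term in (b) is of the same order as this direct effect.

For i.i.d. games, convexity is needed only near the optimum.

**Corollary 1.** *Let Assumption 1 hold with $\Psi\in C^1$, let $\mathcal E=[n]^2$, and let the games be i.i.d. with $F=\mathbb Ef_t$. Let $p^\circ$ minimize $F$ on $\mathcal K$. Suppose that, for known $\mu,r,\Delta>0$:*

- *$F$ is $\mu$-strongly convex within distance $3r$ of $p^\circ$;*
- *$F(p)\ge F(p^\circ)+\Delta$ for all $p\in\mathcal K$ with $\|p-p^\circ\|\ge r$.*

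*Then for each horizon $T\ge2$ there is a near-affine policy with $\mathcal W_T\le C\log T$.*

Such constants exist whenever the minimizer is unique and $F$ is $C^2$ near it with a positive definite Hessian.

## 7 Lower Bounds and the Role of Monitoring

**Theorem 5.** *Let $\Psi(x,u)=\|x\|^2+\|u\|^2$ and $x^\dagger=u^\dagger=0$. For every $n$ and every monitoring graph $\mathcal E$, one can fix a box $\mathcal X$ and the constants in Assumptions 1–3 so that every near-affine policy respecting $\mathcal E$ obeys the following bounds for all $T$. The suprema are over i.i.d. instances, satisfying Assumption 2 for $\mathcal J_T$ and Assumption 3 for $\mathcal W_T$.*

*(a) Both $\sup\mathbb E\mathcal J_T$ and $\sup\mathcal W_T$ are at least $c\log T-C$.*

*(b) If $\mathcal E$ is not strongly connected and $d\ge2$, both are at least $c\sqrt T-C$.*

*(c) If $\mathcal E\ne[n]^2$, then $\sup\mathcal W_T\ge c\sqrt T-C$.*

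Theorems 3–5 solve Problem 1 for $d\ge2$ and for the model-free case. For $n\ge2$, part (b) covers all affine policies and all separable near-affine policies.

The two obstructions are different. In (b), one group's payments ignore an outside agent. A causal effect of the group on that agent is then indistinguishable from correlation between shocks, unless the group is moved at a cost. In (c), the sensitivity matrix is random, and the averages of its observable minors do not determine the average of a missing entry.

## 8 An Example

Consider the three-player cubic game of [1, Section 6] on $[-1,1]^3$. It is $3$-monotone, so $\kappa=3/2$. At the target $x^\dagger=(\frac12,\frac12,\frac12)^\top$,

$$\nabla G=\frac32\begin{bmatrix}5&2&-2\\-2&5&2\\2&-2&5\end{bmatrix},\qquad \kappa M=\frac1{185}\begin{bmatrix}29&-6&14\\14&29&-6\\-6&14&29\end{bmatrix}.$$

We evaluate (4) at this response. If every price ripples in the agent's own action, each sign has mean $29/185$ and the product of all three has mean $1/185$. These signs reveal only principal minors, so they cannot distinguish $\nabla G$ from its transpose.

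Now let the price of agent 1 ripple in $x_2$ and that of agent 2 in $x_3$. Then

$$\mathbb E[\sigma_1\sigma_2\mid q]=\frac{14\cdot14+6\cdot29}{185^2}=\frac2{185}.$$

Dividing by $1/185$ and multiplying by $\kappa$ gives $3=\partial G_3/\partial x_1$, as Lemma 2 predicts. None of these values depends on the amplitude.

## 9 Concluding Remarks

Affine incentives suffice for implementation, but they are inefficient for learning. An arbitrarily small perturbation of the law makes a single equilibrium report its own sensitivity, and this lowers the regret from order $\sqrt t$ to order $\log t$. For polynomial games with additive shocks, the gain is available exactly when monitoring is strongly connected. For arbitrary random games, it is available exactly when monitoring is complete.

Three questions remain. Our agents are myopic, as in [1], and a forward-looking agent could influence the signs at little cost. We have treated inexact play only for Algorithm 2. Finally, the optimal dependence on the number of agents is unknown for sparse monitoring graphs.

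## Appendix A. Proofs of the Main Theorems

We use the change-of-variables formula for bi-Lipschitz maps [27]: if $\Lambda(\xi)$ has density $f$, then $\xi$ has density $(f\circ\Lambda)\,|\det\nabla\Lambda|$.

### A.1 Proof of Theorem 1

Put $\xi=K\hat x/\delta+\phi$, so that $q=p+\delta s(\xi)$ and $\sigma=s'(\xi)$. Lemma 1 gives $\hat x=x^*(q)$. Hence $\phi=\Lambda(\xi)$, where

$$\Lambda(\xi)=\xi-\delta^{-1}Kx^*\big(p+\delta s(\xi)\big).$$

The subtracted term is $4\mathbb Z^n$-periodic, and its Lipschitz constant is at most $\kappa/m=1/2$. By the contraction principle, $\Lambda$ is a bi-Lipschitz bijection of $\mathbb R^n$. It commutes with translations by $4\mathbb Z^n$, so it induces a bi-Lipschitz bijection of the torus $\mathbb R^n/4\mathbb Z^n$. Since $\phi$ is uniform, $\xi$ has density $4^{-n}|\det\nabla\Lambda|$ on the torus.

Up to a null set, the torus consists of $2^n$ open cells, on each of which $\sigma$ equals a constant $\varepsilon$. On such a cell, $\xi\mapsto q$ is an affine bijection onto $p+(-\delta,\delta)^n$ with Jacobian matrix $\delta\operatorname{diag}(\varepsilon)$. Thus, almost everywhere on the cell,

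$$\nabla\Lambda=\mathbb I+KM(q)\operatorname{diag}(\varepsilon).$$

The determinant is positive because $\|KM(q)\|\le1/2$. The joint density of $(q,\sigma)$ is therefore

$$(4\delta)^{-n}\det\big(\mathbb I+KM(q)\operatorname{diag}(\varepsilon)\big)=(4\delta)^{-n}\sum_{S\subseteq[n]}\det[KM(q)]_{S,S}\prod_{i\in S}\varepsilon_i .$$

Summing over $\varepsilon$ leaves only the term $S=\emptyset$, so $q$ has the constant density $(2\delta)^{-n}$. Dividing by it gives the conditional law of $\sigma$. Formula (4) follows because the functions $\prod_{i\in S}\varepsilon_i$ are orthonormal under the uniform measure on $\{\pm1\}^n$. ∎

### A.2 Proof of Theorem 2

We need an elementary martingale bound, of the kind used in [25].

**Lemma 4.** *Let $S_t$ be a martingale in a Euclidean space with $S_0=0$ and increments of norm at most $a$. With probability at least $1-\alpha$, for all $t\ge1$,*

$$\sum_{\tau\le t}\frac{\|S_\tau\|^2}{\tau(\tau+1)}\le2a^2\big(1+\log(t+1)\big)+8a^2\log(1/\alpha).$$

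*(i) Growth of $U_t$.* There is a $c_0>0$ such that, for every unit vector $a\in\mathbb R^D$, the set

$$\mathcal A_a=\{x\in\mathcal X:\|\nabla\Phi(x)^\top a\|^2\le c_0\}$$

has volume at most $\nu L^{-n}$. Otherwise there would be thresholds tending to zero and unit vectors $a_k\to a$ whose sets all have larger volume. The points lying in infinitely many of these sets would form a set of positive volume on which $\nabla(a^\top\Phi)=0$. This is impossible, because $a^\top\Phi$ is a nonconstant polynomial.

If $\hat x_t$ is interior and belongs to $\mathcal A_a$, then $v_t\in-G(\mathcal A_a)-q_t$. This set has volume at most $\nu$. By (5) and Assumption 2, the event has conditional probability at most $1/2$ given $\mathcal F_{t-1}$.

Since $0<\det J_t\le L^n$, Lemma 2 gives, with $c_1=c_0L^{-n}$,

$$\mathbb E\big[w_t\|A_t^\top a\|^2\mid\mathcal F_{t-1}\big]\ge c_1\big(\mathbb E[\chi_t\mid\mathcal F_{t-1}]-\tfrac12\big).$$

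Equivalently,

$$\mathbb E\big[w_tA_tA_t^\top+c_1(1-\chi_t)\mathbb I\mid\mathcal F_{t-1}\big]\succeq\tfrac{c_1}2\,\mathbb I .$$

These matrices are uniformly bounded, and $\sum_t(1-\chi_t)\le N_0$. Azuma's inequality, applied to each entry, gives

$$\mathbb P\big(\lambda_{\min}(U_t)<c_1t/4\big)\le Ce^{-ct}.$$

Hence $U_t\succeq(c_1t/4)\mathbb I$ for all large $t$ almost surely. With probability at least $1-\alpha/2$, this holds for all $t\ge C\log(2/\alpha)$.

*(ii) The estimation error.* By Lemma 2,

$$V_t=\sum_{\tau\le t}(Y_\tau-w_\tau J_\tau)A_\tau^\top$$

is a martingale with bounded increments. When $U_t$ is invertible, $\hat\Theta_t-\Theta^*=V_tU_t^{-1}$. Moreover,

$$\hat p_t-p^*=\frac1t\sum_{\tau\le t}\big(q_\tau+G(\hat x_\tau)\big)+(\hat\Theta_t-\Theta^*)\,\frac1t\sum_{\tau\le t}\Phi(\hat x_\tau).$$

The term $q_\tau+G(\hat x_\tau)$ equals $-v_\tau$ in interior rounds, and it is bounded in the at most $N_0$ other rounds. Let $S_t$ be the martingale that stacks the entries of $V_t$ and of $\sum_{\tau\le t}v_\tau$. Whenever $U_t\succeq(c_1t/4)\mathbb I$,

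$$\|\hat\Theta_t-\Theta^*\|+\|\hat p_t-p^*\|\le C(1+\|S_t\|)/t. \tag{9}$$

*(iii) Conclusion.* The maximal form of Azuma's inequality on dyadic blocks and the Borel–Cantelli lemma give $\|S_t\|^2=O(t\log\log t)$ almost surely. This proves the first claim. For the second, bound the first $C\log(2/\alpha)$ summands by one. Apply (9) and Lemma 4, at level $\alpha/2$, to the rest. ∎

### A.3 Proof of Theorem 3

Put $y_t=\hat x_t-x^\dagger$. Inequality (2) for the game $G_t$, tested at $x^\dagger$, gives $(G(\hat x_t)+v_t+q_t)^\top y_t\le0$. Monotonicity gives $(G(\hat x_t)+p^*)^\top y_t\ge m\|y_t\|^2$. Therefore

$$(p^*-q_t)^\top y_t\ge(m\|y_t\|-\bar v)\|y_t\| .$$

In a boundary round $\|y_t\|\ge d_0$, so $p^*$ satisfies the new constraint. Thus $p^*\in\mathcal K_t$ for every $t$.

After a boundary round $t$, every later centre is at distance at least $h$ from $q_t$. If $\sqrt n\,\delta_t\le h/2$, it is also at distance at least $h/2$ from $p_t$. A ball of radius $B$ contains at most $(1+4B/h)^n$ points with this separation, and at most $2\sqrt n/h$ rounds have $\sqrt n\,\delta_t>h/2$. Theorem 2 therefore applies with

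$$N_0=(1+4B/h)^n+2\sqrt n/h .$$

Since $\mathcal K_t$ is convex and contains $p^*$, we have $\|p_{t+1}-p^*\|\le\min\{2B,\|\hat p_t-p^*\|\}$. By Lemma 1 and (1), the actions and payments in round $t$ differ from the oracle's by at most $C(\|p_t-p^*\|+\delta_t)$. They all lie in a fixed compact set, on which $\Psi$ is Lipschitz. Hence

$$\mathcal J_t\le C\sum_{\tau\le t}\big(\|p_\tau-p^*\|^2+\delta_\tau^2\big)\le C+C\sum_{\tau<t}\min\{1,\|\hat p_\tau-p^*\|^2\}.$$

Theorem 2 gives the stated bound. Letting $\alpha\downarrow0$ gives the almost-sure rate, and integrating over $\alpha$ gives the rate in expectation. ∎

### A.4 Proofs of Theorem 4 and Corollary 1

Let $\bar F_t(p)$ be the average of $F_t$ over $p+[-\delta_t,\delta_t]^n$. It is $\mu$-strongly convex on $\mathcal K$. The functions $f_t$ are uniformly Lipschitz, so differentiation commutes with both averages. Theorem 1 and Lemma 3 then give $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla\bar F_t(p_t)$.

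Let $\tilde g_t$ be the vector that the algorithm actually uses. It satisfies $\|\tilde g_t\|\le b$ under inexact play as well. Put $\beta_t=\mathbb E[\tilde g_t-g_t\mid\mathcal F_{t-1}]$. For $p\in\mathcal K$, strong convexity and Young's inequality give

$$\bar F_t(p_t)-\bar F_t(p)\le\mathbb E[\tilde g_t\mid\mathcal F_{t-1}]^\top(p_t-p)+\frac{\|\beta_t\|^2}{\mu}-\frac\mu4\|p_t-p\|^2 .$$

Nonexpansiveness of the projection gives

$$\tilde g_t^\top(p_t-p)\le\frac{\mu t}4\big(\|p_t-p\|^2-\|p_{t+1}-p\|^2\big)+\frac{b^2}{\mu t}.$$

After taking expectations and summing, the distance terms telescope to a nonpositive quantity. Thus

$$\mathbb E\sum_{\tau\le t}\big(\bar F_\tau(p_\tau)-\bar F_\tau(p)\big)\le\frac{b^2}\mu(1+\log t)+\frac1\mu\sum_{\tau\le t}\mathbb E\|\beta_\tau\|^2. \tag{10}$$

*Part (a).* Here $\beta_t=0$. The realized cost differs from $f_t(p_t)$ by at most $C\delta_t$, and $|\bar F_t-F_t|\le C\delta_t$ on $\mathcal K$. The claim follows from (10).

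*Part (b).* Write $\delta=\sqrt\eta$. Replacing $\hat x_t$ by $\tilde x_t$ moves each wave argument $\xi_i$ by at most $\kappa\eta/\delta$. The $i$th sign can change only if $|s(\xi_i)|\ge1-\kappa\eta/\delta$. By Theorem 1, $s(\xi_i)$ is uniform on $[-1,1]$, so this has conditional probability at most $\kappa\eta/\delta$. If no sign changes, then $\|\tilde g_t-g_t\|\le C\eta$. Hence

$$\|\beta_t\|^2\le C(\eta/\delta+\eta)^2\le C\eta .$$

Next we compare the realized cost with $\bar F_t(p_t)$. The laws $\gamma_t$ are Lipschitz uniformly in $\delta$, so the cost at $\tilde x_t$ is within $C\eta$ of the cost at $\hat x_t$. There are two cases for the latter.

If $P_t\ne\mathbb I$, the shift has no fixed point, so no $\pi_i$ depends on $x_i$. By (1), the cost at $\hat x_t$ is exactly $f_t(q_t)$.

If $P_t=\mathbb I$, the payments are within $C\delta^2$ of those of the affine law $p_t$, because $s$ has a bounded primitive. The cost at $\hat x_t$ is then

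$$\psi(x_t^*(q_t),p_t)+O(\delta^2)=f_t(q_t)-\nabla_p\psi(x_t^*(p_t),p_t)^\top(q_t-p_t)+O(\delta^2).$$

The linear term has conditional mean zero by (5).

The conditional mean of the realized cost is therefore $\bar F_t(p_t)+O(\eta)$. Finally, smoothness of $F_t$ and symmetry of the cube give $|\bar F_t-F_t|\le C\delta^2$ on $\mathcal K$. Substituting these bounds in (10) proves (b). ∎

*Proof of Corollary 1.* The function $F$ has a known Lipschitz bound. Choose a finite net of $\mathcal K$ fine enough to contain a point with $F\le F(p^\circ)+\Delta/3$. Issue the affine law at each net point for $C\log T$ rounds.

By Hoeffding's inequality, with probability at least $1-1/T$ every empirical mean cost is within $\Delta/4$ of its expectation. The empirically best point $p_0$ then has $F(p_0)<F(p^\circ)+\Delta$, so $\|p_0-p^\circ\|<r$.

Run Algorithm 2 on $\{p\in\mathcal K:\|p-p_0\|\le r\}$, with amplitudes at most $r/\sqrt n$ and of sum at most one. On the good event, this set contains $p^\circ$ and Theorem 4(a) applies. The first phase costs $O(\log T)$, and the failure event contributes $O(1)$. ∎

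### A.5 Proof of Theorem 5

Put $R=4\sqrt n$, $\mathcal X=[-21R,21R]^n$ and $m=1/2$. Let $\rho(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This density has mean zero, variance $1/7$, and Fisher information $10$ for location. In each round, draw a fresh vector $\zeta$ with independent coordinates of density $\rho$. We use three families of games, indexed by a small real number $\theta$.

**Family A**, for part (a). Let $G(x)=x-\theta e_1$ and $v=\zeta$. Then $p^*=\theta e_1$.

**Family B**, for part (b). Relabel the agents so that $\mathcal E$ has no directed path from $1$ to $2$. Let

$$G(x)=x+\theta\big(x_1^2-\tfrac17\big)e_2,\qquad v=\zeta+\big(\zeta_1-\theta(\zeta_1^2-\tfrac17)\big)e_2 .$$

Then $p^*=\theta e_2/7$.

**Family C**, for part (c). Fix $(i,j)\notin\mathcal E$. The minors of an $n\times n$ matrix, including the empty minor, have disjoint sets of monomials. They are therefore linearly independent as functions on the open set $\{M:\|M^{-1}-\mathbb I\|<1/2\}$. Hence there are matrices $M_1,\dots,M_N$ in this set and real numbers $c_1,\dots,c_N$ such that

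$$\sum_a c_a\det[M_a]_{S,T}=\begin{cases}1,&(S,T)=(\{j\},\{i\}),\\0,&\text{for all other }S,T\text{ with }|S|=|T|.\end{cases} \tag{11}$$

In particular, $\sum_ac_a=0$ and $\sum_ac_aM_a=e_je_i^\top$. Choose a smooth function $H$ supported in $[-\frac12,\frac12]^n$ with $\mathbb E[H(\zeta)\zeta_j]\ne0$. Given $\zeta$, select the index $a$ with probability $1/N+\theta c_aH(\zeta)$, and let

$$G_t(x)=M_a^{-1}(x+\zeta).$$

For small $|\theta|$, all these games are $1/2$-monotone and $2$-Lipschitz, with $\|G_t(0)\|\le R$. In Families A and B, the shocks have mean zero and density at most one. These two families satisfy Assumption 2 with $B=1$, $L=2$, $\bar v=R$ and $\nu=1/2$.

Write $F_\theta=\mathbb E_\theta f_t$. Let $p_\theta$ denote the benchmark price: it is $p^*$ for $\mathcal J$ (Families A and B), and the minimizer of $F_\theta$ for $\mathcal W$ (all three families).

**Lemma 5.** *There is a $\theta_0>0$ such that the following hold for $|\theta|,|\theta'|\le\theta_0$.*

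1. *We have $p_0=0$ and $c|\theta-\theta'|\le\|p_\theta-p_{\theta'}\|\le C|\theta-\theta'|$.*
2. *An admissible law with centre $p$ and amplitude $\delta\le1$ has expected one-round regret at least $c\min\{1,\|p-p_\theta\|^2\}-C\delta$.*
3. *Assumption 3 holds with fixed constants on a fixed ball $\mathcal K$ containing $p_\theta$.*

**Lemma 6.** *Consider an admissible law that respects $\mathcal E$, with centre $p$ and amplitude $\delta\le1$. The response is a function, not involving $\theta$, of an observation whose likelihood is $C^1$ in $\theta$ and whose score has mean zero. The Fisher information of this observation is at most $C$. In Families B and C, it is at most $C(\min\{1,\|p\|^2\}+\delta^2)$.*

For $\bar\theta\le\theta_0$, give $\theta$ the prior density $\bar\theta^{-1}\rho(\theta/\bar\theta)$. Let $I_t$ be the Fisher information of the first $t$ observations of Lemma 6 and the planner's draws, averaged over the prior. The scores of successive rounds are martingale differences, so their informations add. The van Trees inequality [17] states that every estimator $\hat\theta$ based on these data satisfies

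$$\mathbb E(\hat\theta-\theta)^2\ge\big(I_t+10\,\bar\theta^{-2}\big)^{-1}.$$

Let $\hat\theta_t$ minimize $\|p_t-p_{\theta'}\|$ over $|\theta'|\le\bar\theta$. By Lemma 5(1), $(\hat\theta_t-\theta)^2\le C\min\{1,\|p_t-p_\theta\|^2\}$. Therefore

$$Q_T:=\sum_{t\le T}\mathbb E\min\{1,\|p_t-p_\theta\|^2\}\ge c\sum_{t\le T}\frac1{I_{t-1}+10\,\bar\theta^{-2}}. \tag{12}$$

By Lemma 5(2), the regret averaged over the prior is at least $cQ_T-C$.

For Family A, take $\bar\theta=\theta_0$. Since $I_t\le Ct$, inequality (12) gives $Q_T\ge c\log T$.

For Families B and C, Lemma 6 and the bound $\|p_\theta\|\le C\bar\theta$ give $I_T\le C(Q_T+T\bar\theta^2+1)$. Take $\bar\theta=\theta_0T^{-1/4}$. Then (12) gives $Q_T(Q_T+\sqrt T)\ge cT$, so $Q_T\ge c\sqrt T$. ∎

## Appendix B. Proofs of the Auxiliary Results

### B.1 Proof of Lemma 1

Under an admissible law, the pseudo-gradient $G+\pi$ is continuous and $m/2$-monotone. Each agent's cost is then convex in its own action, so the Nash equilibria are exactly the solutions of the variational inequality for $G+\pi$ on $\mathcal X$. For a continuous strongly monotone map on a nonempty compact convex set, this inequality has exactly one solution [26].

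Constant $\pi$ gives (2). In general, $\hat x$ satisfies (2) with $q=\pi(\hat x)$, so $\hat x=x^*(\pi(\hat x))$. Adding (2) for two prices $q$ and $q'$ gives

$$m\|x^*(q)-x^*(q')\|^2\le\|q-q'\|\,\|x^*(q)-x^*(q')\|,$$

which is the Lipschitz bound. ∎

### B.2 Proofs of Lemmas 2 and 3

By (5), the label $\lambda_t$ remains uniform given $\mathcal G_t$. On $\{\chi_t=1\}$ the sensitivity is $M=J_t^{-1}$. For the label $0$, formula (4) with $S=[n]$ gives $\kappa^n/\det J_t$.

For the label $(i,j)$, put $P=P^{ij}$ and $S=[n]\setminus\{i\}$. The rows of $K_t$ indexed by $S$ agree with those of $\kappa P$. By Cramer's rule,

$$\det[K_tM]_{S,S}=\kappa^{n-1}\det(PM)\,[J_tP^\top]_{ii}=\kappa^{n-1}\det(P)\,\frac{[J_t]_{ij}}{\det J_t}.$$

Since $\det(P)^2=1$, Lemma 2 follows.

For Lemma 3, put $M=-\nabla x_t^*(q_t)$. Given the shift $\omega$, formula (4) shows that $\sigma_{t,i}$ has mean $\kappa M_{\omega(i),i}$. The matrix $Z_t$ places $n\sigma_{t,i}/\kappa$ in position $(\omega(i),i)$, and $\omega(i)$ is uniform given $\mathcal G_t$. Hence $\mathbb E[Z_t\mid\mathcal G_t]=M$. The chain rule gives the mean of $g_t$, and $\|Z_t\|=2n/m$ gives the bound. ∎

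### B.3 Proof of Lemma 4

Put $\Delta_\tau=S_{\tau+1}-S_\tau$, and let $Q_t$ be the sum in the lemma. Summing the identity

$$\frac{\|S_{\tau+1}\|^2}{\tau+1}-\frac{\|S_\tau\|^2}{\tau}=-\frac{\|S_\tau\|^2}{\tau(\tau+1)}+\frac{2S_\tau^\top\Delta_\tau+\|\Delta_\tau\|^2}{\tau+1}$$

gives $Q_t\le a^2(1+\log(t+1))+N_t$, where $N_t=\sum_{\tau\le t}2S_\tau^\top\Delta_\tau/(\tau+1)$.

By Hoeffding's lemma, $\exp(\lambda N_t-2\lambda^2a^2Q_t)$ is a supermartingale. Take $\lambda=1/(4a^2)$. By Ville's inequality, with probability at least $1-\alpha$ we have $N_t\le Q_t/2+4a^2\log(1/\alpha)$ for all $t$. Rearranging proves the claim. ∎

### B.4 Proof of Lemma 5

Every game in the three families satisfies

$$\min\{21R,(\|q\|-R)/2\}\le\|x_t^*(q)\|\le2(\|q\|+R).$$

The upper bound follows from (2) tested at $0$. The lower bound holds because the response is either on the boundary or solves $G_t(x)=-q$.

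If $\|p\|>8R$, then $\|q\|\ge7R$ and the realized cost is at least $9R^2$. A benchmark close to zero costs at most $5R^2$, so claim 2 holds for such $p$.

Now let $\|p\|\le8R$. All responses are interior, and the realized cost is bounded and within $C\delta$ of $f_t(p)$. It therefore suffices to consider affine laws. Their responses in Families A, B and C are, respectively,

$$\theta e_1-\zeta-p,\qquad -\zeta-p-\big(\zeta_1+\theta(p_1^2+2p_1\zeta_1)\big)e_2,\qquad -\zeta-M_ap,$$

where $p_1$ denotes the first coordinate of $p$. Since $\psi(x,p)=\sum_l(1+p_l^2)x_l^2$, the function $F_\theta(p)$ is polynomial in $(\theta,p)$ on this region.

At $\theta=0$, the response has the form $-z-Mp$. Here $z$ has mean zero and nonsingular covariance, $z$ is independent of $M$, and $\|Mp\|\ge\|p\|/2$. Thus

$$F_0(p)\ge F_0(0)+\|p\|^2/4. \tag{13}$$

In particular, $\nabla^2F_0(0)$ is positive definite. Choose $r>0$ such that $F_\theta$ is uniformly strongly convex on $\{\|p\|\le r\}$ for all small $\theta$.

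By the implicit function theorem, $F_\theta$ has a critical point that depends smoothly on $\theta$ and vanishes at $\theta=0$. In the three families, $\nabla F_\theta(0)$ equals

$$-2\theta e_1,\qquad \tfrac47\theta e_1,\qquad 2\theta\,\mathbb E[H(\zeta)\zeta_j]\,e_i .$$

The critical point therefore has a nonzero derivative at $\theta=0$. By (13) and continuity, for either benchmark and small $\theta_0$,

$$F_\theta(p)\ge F_\theta(p_\theta)+r^2/8\qquad\text{whenever }r\le\|p\|\le8R. \tag{14}$$

So the critical point is the global minimizer. This proves claims 1 and 2 for $\mathcal W$. Claim 3 holds with $\mathcal K$ the ball of radius $r/2$ and $\bar\delta=\min\{1,r/(2\sqrt n)\}$.

For $\mathcal J$, claim 1 follows from the formulas for $p^*$. In Families A and B, the map $(\theta,p)\mapsto f_t(p)$ is polynomial with values in the space of square-integrable functions of $\zeta$. Its derivative in $p$ at the origin is $a\mapsto2z^\top a$, which is injective. If $r$ was chosen small enough, then

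$$\mathbb E\big(f_t(p)-f_t(p^*)\big)^2\ge c\|p-p^*\|^2\qquad\text{for }\|p\|\le r .$$

For $r\le\|p\|\le8R$, inequality (14) and Jensen's inequality give a positive constant lower bound. ∎

### B.5 Proof of Lemma 6

*Family A.* The response is a function of $\zeta-\theta e_1$, whose Fisher information is $10$.

*Family B.* Let $S$ be the set of agents reachable from agent $1$ in $\mathcal E$, so that $1\in S$ and $2\notin S$. The prices $\pi_S$ depend only on $x_S$. Hence $\hat x_S$ is the unique solution of the variational inequality for $x_S+\zeta_S+\pi_S(x_S)$.

It follows that $k=\hat x_1^2-\zeta_1^2$ is a function of $\zeta_S$ that does not involve $\theta$. Take as the observation

$$\tilde\zeta=\zeta+\theta k\,e_2 .$$

The full response is the unique solution of the variational inequality for $x+\pi(x)+\tilde\zeta+\tilde\zeta_1e_2$, so it is a function of $\tilde\zeta$ alone. The density of $\tilde\zeta$ is $\rho(\tilde\zeta_2-\theta k)\prod_{l\ne2}\rho(\tilde\zeta_l)$, and its information is $10\,\mathbb Ek^2$.

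Finally, $\hat x_1$ is the projection of $-\zeta_1-q_1$ onto $\mathcal X_1$. Therefore $|k|\le C\min\{1,\|p\|+\delta\}$, as required.

*Family C.* Take the response itself as the observation. Its likelihood ratio with respect to $\theta=0$ is $1+\theta\,\mathbb E_0[Nc_aH(\zeta)\mid\hat x]$. The information is therefore bounded for small $\theta$. This suffices unless $\sup_x\|\pi(x)\|\le1/12$, which we now assume.

The response is then interior and satisfies $\zeta=y_a(\hat x)$, where $y_a(x)=-x-M_a\pi(x)$. Since $\|M_a\|\le2$ and $\pi$ is $1/4$-Lipschitz, $y_a$ is bi-Lipschitz. Let $\rho_n$ be the density of $\zeta$, and put $D_a(x)=\det(\mathbb I+M_a\nabla\pi(x))$. Then $2^{-n}\le D_a\le2^n$ almost everywhere, and $\hat x$ has density

$$\varrho_\theta(x)=\sum_a\rho_n(y_a(x))\Big(\frac1N+\theta c_aH(y_a(x))\Big)D_a(x).$$

By the Cauchy–Binet formula,

$$D_a=\sum_{|S|=|T|}\det[M_a]_{S,T}\,\det[\nabla\pi]_{T,S}.$$

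Equation (11) now gives $\sum_ac_aD_a=\partial\pi_i/\partial x_j$. This vanishes because $(i,j)\notin\mathcal E$. Hence

$$\partial_\theta\varrho_\theta(x)=\sum_ac_a\big[(\rho_nH)(y_a(x))-(\rho_nH)(-x)\big]D_a(x).$$

This is at most $C\sup_x\|\pi(x)\|$ in absolute value. Since $\|y_a(x)+x\|\le1/6$, it vanishes outside $[-\frac23,\frac23]^n$. On that cube $y_a(x)\in[-\frac56,\frac56]^n$, so $\varrho_\theta\ge c$. The information $\int(\partial_\theta\varrho_\theta)^2/\varrho_\theta$ is thus at most $C(\|p\|^2+\delta^2)$. ∎
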